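\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\lb}{\langle}
\newcommand{\rb}{\rangle}

\title{Moments Preserved by Deep Scattering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mallat and Waldspurger proved that an expected scattering transform preserves
the mean-square norm of a random vector of $\R^N$, whatever its unitary
operators. We show that every moment of order $1<q<2N/(N-2)$, and of any finite
order $q>1$ if $N\le2$, is equivalent to a weighted sum of scattering
coefficients, with constants independent of the network. The equivalence fails
at the critical order and above. We also bound the energy left at depth $m$ in
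terms of the tail of the distribution. For bounded vectors it is
$O(m^{-\min(1,2/N)})$, and this uniform rate is optimal.
\end{abstract}

\section{Introduction}

An expected scattering represents a probability distribution by the means of the
successive layers of a deep network. Each layer is centered, transformed by a
unitary operator, and pooled by a modulus. The main theorem of Mallat and
Waldspurger \cite[Theorem 2.1]{MW} states that this representation is
contractive, that it preserves the second moment, and that its coefficients are
not summable when the input is unbounded. It gives no rate of convergence, and
says nothing about other moments. Since the operators are meant to be learned,
one needs answers which hold for all of them, and for layers of any width.

Energy decay has mostly been studied for convolutional scattering \cite{Mallat}.
It is exponential under suitable assumptions on the filters and the signal
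\cite{Wald,CL,WGB}, but may be arbitrarily slow for irregular signals \cite{FG}.
Getter obtained exponential bounds for general networks over measure spaces
without sets of arbitrarily small positive measure \cite{G25}, which here
corresponds to finitely supported distributions. The closest rate is in
\cite{G26}. For any Parseval filter bank on $\R^d$ with a low-pass filter, the
residual energy of a signal in $H^1$ is $O(m^{-2/d})$. An example in that paper
excludes exponential decay, without matching the upper bound. For the model of
\cite{MW}, Waldspurger's thesis \cite{Thesis} relates deep coefficients to the
tail of the distribution in dimension one.\footnote{This result is recalled from
memory. It is not used below.}

This paper determines exactly which moments of order $q>1$ are preserved, up to
constants, by all expected scattering networks. Section \ref{sec:moments} states
the equivalence of moments, and a bound on the residual energy for all
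square-integrable inputs. Section \ref{sec:slow} describes networks which
contract the space as slowly as possible. They show that the range of moments and
the rate are both sharp, and that bounded inputs may have non-summable
coefficients. Proofs are in the appendices.

{\bf Notation:} The modulus $|x|$ acts on each coordinate and $\|x\|$ is the
Euclidean norm. We write $A\lesssim B$ if $A\le CB$ where $C$ depends only on the
dimension $N$ and on the exponents in the statement, and $A\asymp B$ if
$A\lesssim B\lesssim A$.

\section{Scattering and Moments}
\label{sec:moments}

Let $X$ be an integrable random vector of $\R^N$. A network is a sequence of
operators $W_{m+1}$ from $\R^{N_m}$ to $\C^{N_{m+1}}$ with
$W_{m+1}^*W_{m+1}=Id$, where $N_0=N$ and the other widths are finite but
arbitrary. Its layers are
\[
X_0=X,\qquad X_{m+1}=|W_{m+1}(X_m-E(X_m))|~.
\]
We write
\[
a_m=\|E(X_m)\|,\qquad S_m=\sum_{k=0}^{m-1}a_k,\qquad R_m=E(\|X_m\|^2)~.
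\]
Let $a_1^*\ge a_2^*\ge\cdots$ be the decreasing rearrangement of $(a_k)_{k\ge0}$,
so that $a_m^*$ is the infimum of the $s\ge0$ exceeded by fewer than $m$ of the
$a_k$. It is proved in \cite{MW} that $\sum_m a_m^2=E(\|X\|^2)$, and that
$S_m\to\infty$ if $X$ is unbounded. The next theorem extends the first property
to other moments, and quantifies the second. Set
\[
q_N=\frac{2N}{N-2}~~\mbox{if }N\ge3,\qquad q_N=\infty~~\mbox{if }N\le2~.
\]

\begin{theorem}
\label{th:moments}
If $1<q<q_N$ then, for every network and every integrable $X$ in $\R^N$,
\begin{equation}
\label{eq:moments}
E(\|X\|^q)\ \asymp\ \sum_{m=1}^\infty m^{q-2}\,(a_m^*)^q\ \asymp\
\sum_{m=1}^\infty \frac{S_m^q}{m^2}~.
\end{equation}
In particular, these quantities are all finite or all infinite. If $N\ge3$, there
exist a bounded $X$ and a network for which both series diverge for every
$q\ge q_N$.
\end{theorem}

The equivalence is proved in Appendix \ref{app:moments} and its failure in
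Appendix \ref{app:slow}. For $q=2$ the first series is the scattering energy. For
other $q$ it is the expression which appears in the Hardy--Littlewood
inequalities for Fourier coefficients \cite[Chapter XII]{Zyg}. General Fourier
series only satisfy one inequality on each side of $q=2$, whereas a scattering
satisfies both. The second series says that $\|X\|$ has moments comparable to
those of a variable equal to $S_m$ with probability proportional to $m^{-2}$.

For $q>2$, the proof relies on an estimate of the energy which remains at depth
$m$. It is established in Appendix \ref{app:rate}.

\begin{theorem}
\label{th:rate}
Let $\theta=\min(1,2/N)$ and $F(\lambda)=P(\|X\|>\lambda)$. If
$E(\|X\|^2)<\infty$ then, for every network and every $m\ge0$,
\begin{equation}
\label{eq:rate}
R_m\le 2^{14}\,\Psi(m)\quad\mbox{with}\quad
\Psi(t)=\int_0^\infty\frac{2\lambda\,F(\lambda)}{(1+tF(\lambda))^{\theta}}\,d\lambda~.
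\end{equation}
In particular, if $\|X\|\le M$ then $R_m\le2^{14}M^2(1+m)^{-\theta}$.
\end{theorem}

Since $\Psi(0)=E(\|X\|^2)$, dominated convergence shows that $\Psi(m)\to0$. As
$R_m=E(\|X\|^2)-\sum_{k<m}a_k^2$, we recover the energy conservation of
\cite{MW}, with an explicit error which does not depend on the network.

As in \cite{MW} and \cite{G26}, the mechanism is that layers are positive and
Lipschitz, so nearby inputs give correlations which cannot cancel. The argument
of \cite{G26} averages translations of a fixed size. An arbitrary distribution
has no such invariance. We use instead, around each point, the smallest ball of
prescribed mass, a device familiar in geometric inference \cite{CCM}. This leads
to an inequality of weak Poincar\'e type \cite{RW}.

\section{Slow Contractions}
\label{sec:slow}

The unsupervised learning of \cite{MW} looks for operators which retain variance
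across layers. Theorem \ref{th:rate} limits what any such procedure can achieve.
The following theorem, proved in Appendix \ref{app:slow}, shows that some
networks reach this limit.

\begin{theorem}
\label{th:slow}
Let $N\ge2$. There exist a bounded $X$ in $\R^N$ and constants $c,k_0>0$ with the
following property. For any $\gamma_k\ge0$ with $\sum_{k\ge1}\gamma_k^2\le1$,
there is a network of real operators such that
\begin{equation}
\label{eq:slow}
a_m\ge c\,\gamma_k\,m^{-1/2-1/N}\qquad\mbox{for all $k\ge k_0$ and }2^k\le m<2^{k+1}~.
\end{equation}
\end{theorem}

Taking a single $\gamma_k$ equal to $1$ gives $R_{2^k}\gtrsim2^{-2k/N}$. Since
$R_m$ decreases, a rescaling of $X$ and Theorem \ref{th:rate} yield
\begin{equation}
\label{eq:minimax}
\sup_{\|X\|\le1}\ \sup_{(W_n)_n}R_m\ \asymp\ m^{-\min(1,2/N)}\qquad(m\ge1)~.
\end{equation}
This also holds for $N=1$. Let $W_n=1$ and let $X$ be the indicator of an event
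of probability $p=1/(4m)$. The two values of $X_m$ differ by $(1-2p)^m\ge1/2$, so
$R_m\ge p(1-p)/4$.

Taking $\gamma_k=1/(2k)$ gives a single network with
$a_m\gtrsim m^{-1/2-1/N}/\log m$ for all large $m$. Hence $\sum_ma_m=\infty$
although $X$ is bounded. The last assertion of \cite[Theorem 2.1]{MW} thus has no
converse when $N\ge2$.

The construction maps a part of the distribution onto a torus, and alternates two
regimes. Gaussian layers first fold the torus into a ball of small radius $s$,
where points initially much more than $s$ apart become nearly orthogonal. This
takes $O(\log(1/s))$ layers. The folded torus then has a sparse representation,
in which it keeps an energy of order $s^2$ during about $s^{-N}$ layers. Lengths
on the torus are almost preserved, so the cycle can be repeated at a finer scale.
This repetition gives the divergence at $q=q_N$.

The correlation map of a Gaussian layer is classical \cite{CS}, and decorrelation
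by its iterates is studied in \cite{Poole,DA}. Concentrated profiles were used to
slow down a convolutional scattering in \cite{G26}. Our operators change with the
layer, so we make no claim on the sharpness of the bound of \cite{G26} for a
fixed filter bank.

\section{Conclusion}

An expected scattering preserves, up to constants, all moments of order
$1<q<q_N$, however its operators are chosen. From the order $q_N$ on, a network
can give a bounded distribution the slow decay which otherwise signals a heavy
tail. The same obstruction sets the optimal uniform rate (\ref{eq:minimax}). The
widths of the slow networks are not controlled, and we do not determine the
optimal exponents under a constraint on the widths.

\appendix

\section{Proof of Theorem \ref{th:rate}}
\label{app:rate}

Write $X_m=U_mX$, with $U_0=Id$ and $U_{m+1}x=|W_{m+1}(U_mx-E(X_m))|$. Each $U_m$
is $1$-Lipschitz, has nonnegative coordinates if $m\ge1$, and satisfies
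\begin{equation}
\label{eq:norm}
\|U_{m+1}x\|=\|U_mx-E(X_m)\|~.
\end{equation}
It follows that $R_{m+1}=R_m-a_m^2$.

Let $d=\max(N,2)$, so that $\theta=2/d$, and regard the law $\nu$ of $X$ as a
measure on $\R^d$. Fix $t\ge2$. For $x\in\R^d$, let $r(x)$ be the smallest radius
of a closed ball of center $x$ and mass at least $1/t$. The function $r$ is
$1$-Lipschitz, and the open ball of center $x$ and radius $r(x)$ has mass at most
$1/t$.

\begin{lemma}
\label{lem:poincare}
If $k\ge1$ then $R_k\le2t\,a_k^2+4E(r(X)^2)$.
\end{lemma}

\begin{proof}
Let $x\in\R^N$ and suppose that $\|U_kx\|\ge2r(x)$. If $\|y-x\|\le r(x)$ then
$\lb U_kx,U_ky\rb\ge\|U_kx\|^2/2$. For all other $y$ this inner product is
nonnegative. Integrating in $y$ gives $\lb U_kx,E(X_k)\rb\ge\|U_kx\|^2/(2t)$.
Hence every $x$ satisfies
\[
\|U_kx\|^2\le2t\,\lb U_kx,E(X_k)\rb+4r(x)^2~,
\]
and we integrate in $x$.
\end{proof}

\begin{lemma}
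\label{lem:radius}
$E(r(X)^2)\le2^9\,\Psi(t)$.
\end{lemma}

\begin{proof}
Let $\lambda>0$ satisfy $F(\lambda)\le1/2$, and let $\|x\|\le\lambda$. Then
$r(x)\le2\lambda$. If $\|x-y\|<r(x)/2$ then $\|y\|\le2\lambda$, and
$\|x-y\|<r(y)$ because $r$ is $1$-Lipschitz. For a given $y$, the set of such $x$
thus has mass at most $1/t$. Integrating over $y\in\R^d$ with the Lebesgue
measure gives, by Fubini's theorem,
\[
E\big((r(X)/2)^d\,1_{\|X\|\le\lambda}\big)\le(2\lambda)^d/t~.
\]
Let $A\subset\{\|X\|\le\lambda\}$ have probability $p$. H\"older's inequality and
the bound $r\le2\lambda$ imply
\begin{equation}
\label{eq:shell}
E(r(X)^21_A)\le16\lambda^2\min(p,\,p^{1-\theta}t^{-\theta})\le32\lambda^2g(p)
\quad\mbox{with}\quad g(p)=p\,(1+tp)^{-\theta}~.
\end{equation}
The function $g$ increases and $g(2p)\le2g(p)$.

Let $J=\{j\in\Z:F(2^j)\le1/2\}$ and $A_j=\{2^{j-1}<\|X\|\le2^j\}$ for $j\in J$.
If $J$ has a smallest element $j$, we replace this $A_j$ by $\{\|X\|\le2^j\}$.
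Otherwise $P(X=0)\ge1/2$ and $r(0)=0$. In both cases the $A_j$ cover
$\{r(X)>0\}$, and $P(A_j)\le2F(2^{j-1})$. From (\ref{eq:shell}),
\[
E(r(X)^2)\le64\sum_{j\in J}4^jg(F(2^{j-1}))
\le\frac{1024}{3}\sum_{j\in J}\int_{2^{j-2}}^{2^{j-1}}2\lambda\,g(F(\lambda))\,d\lambda
\le2^9\,\Psi(t)~.\qedhere
\]
\end{proof}

We prove (\ref{eq:rate}) by induction. If $k\le8$ then
$R_k\le\Psi(0)\le9\Psi(k)$. If $k\ge8$, we apply both lemmas with $t=k/4$. Since
$t\Psi(t)$ is nondecreasing, we get $R_k\le ka_k^2/2+2^{13}\Psi(k)$. If
(\ref{eq:rate}) holds at $k$, it follows that
\[
R_{k+1}=R_k-a_k^2\le\Big(1-\frac2k\Big)R_k+\frac{2^{14}}k\Psi(k)
\le2^{14}\Big(1-\frac1k\Big)\Psi(k)\le2^{14}\,\Psi(k+1)~.
\]
Finally, if $\|X\|\le M$ then $\Psi(m)\le M^2(1+m)^{-\theta}$, because
$p(1+mp)^{-\theta}$ increases with $p$.

\section{Proof of the Equivalence in Theorem \ref{th:moments}}
\label{app:moments}

We prove, in this order, the three inequalities
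\begin{equation}
\label{eq:three}
E(\|X\|^q)\ \lesssim\ \sum_m m^{-2}S_m^q\ \lesssim\ \sum_m m^{q-2}(a_m^*)^q
\ \lesssim\ E(\|X\|^q)~.
\end{equation}
The first two hold for all $q>1$.

\paragraph{First inequality.}
Let $j\in\Z$ be such that $p_j=P(2^j<\|X\|\le2^{j+1})>0$. This shell is covered
by $17^N$ balls of radius $2^{j-2}$. It thus contains a set $A$ of diameter at
most $2^{j-1}$ with $\nu(A)\ge17^{-N}p_j$. Let $x\in A$ and $k\ge1$. Since $U_k$
is $1$-Lipschitz and nonnegative,
\[
\|U_kx\|\le2^{j-1}+\|E(X_k\mid X\in A)\|\le2^{j-1}+17^Na_k/p_j~.
\]
Moreover $2^j<\|x\|\le\|U_kx\|+S_k$ by (\ref{eq:norm}). Averaging over
$1\le k\le n=\lceil1/p_j\rceil$ gives $S_{n+1}\ge c\,2^j$, with
$c^{-1}=2(1+17^N)$. Since $\sum_{m>n}m^{-2}\ge1/(n+1)\ge p_j/3$, we obtain
\[
E(\|X\|^q)\le2^q\sum_j2^{jq}p_j
\le3\cdot2^q\sum_mm^{-2}\sum_{j:\,c2^j\le S_m}2^{jq}\lesssim\sum_mm^{-2}S_m^q~.
\]

\paragraph{Second inequality.}
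This is Hardy's inequality. By H\"older's inequality,
\[
S_m^q\le\Big(\sum_{k=1}^ma_k^*\Big)^q\lesssim m^{1/2}\sum_{k=1}^mk^{q-3/2}(a_k^*)^q~,
\]
and we conclude with $\sum_{m\ge k}m^{-3/2}\lesssim k^{-1/2}$.

\paragraph{Third inequality.}
We may assume that $E(\|X\|^q)<\infty$. The case $q=2$ follows from
$R_{m+1}=R_m-a_m^2$. Let $Q(u)=\inf\{\lambda\ge0:F(\lambda)\le u\}$, which is
nonincreasing on $(0,1)$ and has the distribution of $\|X\|$. Monotonicity gives
\begin{equation}
\label{eq:dyadic}
\sum_mm^{q-2}(a_m^*)^q\lesssim(a_1^*)^q+\sum_{l\ge0}2^{l(q-1)}(a^*_{2^{l+1}})^q~.
\end{equation}

\begin{lemma}
\label{lem:schur}
If $h\ge0$, $p>1$ and $\alpha>1-1/p$ then
\[
\sum_{l\ge0}2^{l(p-1)}\Big(\int_0^1\frac{h(u)\,du}{(1+2^lu)^\alpha}\Big)^p
\lesssim\int_0^1h(u)^p\,du~.
\]
\end{lemma}

\begin{proof}
Let $w(s)=s^{1-1/p}(1+s)^{-\alpha}$. Both $\int_0^\infty w(s)\,ds/s$ and
$\sup_u\sum_lw(2^lu)$ are finite. The term of index $l$ equals
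$\big(\int_0^1u^{1/p}h(u)\,w(2^lu)\,du/u\big)^p$. By Jensen's inequality it is at
most a constant times $\int_0^1h(u)^pw(2^lu)\,du$, and we sum over $l$.
\end{proof}

Suppose that $2<q<q_N$. Then $a_1^*\le R_0^{1/2}\le E(\|X\|^q)^{1/q}$, and
$a^*_{2m}\le(R_m/m)^{1/2}$ because $\sum_{k\ge m}a_k^2\le R_m$. We have
$F(1+mF)^{-\theta}\le\int_0^F(1+mu)^{-\theta}du$, and $u<F(\lambda)$ is
equivalent to $\lambda<Q(u)$. Theorem \ref{th:rate} thus gives
\[
R_m\lesssim\int_0^1Q(u)^2(1+mu)^{-\theta}\,du~.
\]
The condition $q<q_N$ means that $\theta>1-2/q$. Lemma \ref{lem:schur} with
$h=Q^2$, $p=q/2$ and $\alpha=\theta$ bounds (\ref{eq:dyadic}) as required.

Suppose now that $1<q<2$. Fix $m\ge1$, and set $u_0=1/(2m)$, $\lambda=Q(u_0)$ and
$A=\{\|X\|>\lambda\}$, so that $P(A)\le u_0$. Let $E'$ be the expectation
conditioned on the complement of $A$, and define
\[
y_k=E'(X_k),\qquad v_k=E'(\|X_k-y_k\|^2),\qquad b=2\int_0^{u_0}Q(u)\,du~.
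\]
A $1$-Lipschitz map does not increase the variance, so $v_{k+1}\le v_k$. Since
$\|U_kx-y_k\|\le\|x\|+\lambda$,
\[
\|E(X_k)-y_k\|=\|E((X_k-y_k)1_A)\|\le2E(\|X\|1_A)\le b~.
\]
It results from (\ref{eq:norm}) that $v_{k+1}+\|y_{k+1}\|^2\le v_k+b^2$, and hence
\begin{equation}
\label{eq:split}
a_{k+1}\le(v_k-v_{k+1})^{1/2}+2b~.
\end{equation}
The differences $v_k-v_{k+1}$ have a sum at most $v_0$, so
$a^*_{2m}\le a^*_{m+1}\le(v_0/m)^{1/2}+2b$.

Let $h=\min(Q,\lambda)$ and $I=\int_0^1h(u)u^{-1/2}du$. Since $h$ is
nonincreasing, $2u^{1/2}h(u)\le I$, and therefore $v_0\le2\int_0^1h^2\le I^2$. As
$I=2u_0^{1/2}Q(u_0)+\int_{u_0}^1Q(u)u^{-1/2}du$ and $2u_0Q(u_0)\le b$, we get
\[
a^*_{2m}\lesssim\int_0^1Q(u)(1+mu)^{-1/2}\,du~.
\]
For $m=1$, (\ref{eq:split}) and $a_0\le E(\|X\|)$ also show that
$a_1^*\lesssim E(\|X\|)$. Lemma \ref{lem:schur} with $h=Q$, $p=q$ and
$\alpha=1/2>1-1/q$ bounds (\ref{eq:dyadic}), which finishes the proof of
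(\ref{eq:three}).

\section{Proof of Theorem \ref{th:slow} and of the Divergence in Theorem \ref{th:moments}}
\label{app:slow}

Let $N\ge2$. Let $V$ be uniform on $[0,2\pi)^N$, which we identify with the torus
$\T^N$ of total mass $1$. Let $B$ be an event of probability $1/10$ and $\sigma$
a uniform sign, with $V,B,\sigma$ independent. We take
\[
X=\sigma V~~\mbox{on }B,\qquad X=\sigma\,(1,-1,0,\dots,0)~~\mbox{outside }B~.
\]
For a function $z$ on the torus, $1_Bz$ stands for $1_Bz(V)$, and
$\bar z=E(z(V))$.

\paragraph{Steps and chains.}
We first enlarge the class of layers. Let $Z$ and $Z'$ be bounded random vectors
in real separable Hilbert spaces. A \emph{step} $Z\to Z'$ is a relation
\[
Z'=T\,|W(Z-E(Z))|+b~,
\]
where $b$ is constant, $W$ and $T$ are linear of norm at most $1$, and $W$ takes
its values in a real separable space $L^2(\Omega)$ with $\Omega$ of finite
measure. Its \emph{output} is $\|E(|W(Z-E(Z))|)\|$. It is \emph{discrete} if all
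these spaces have finite dimension. A \emph{chain} is a succession of steps.

A step can be composed on either side with a linear contraction. Multiplying $Z$
and $Z'$ by $\lambda\ge0$ multiplies the output by $\lambda$. Steps can also be
run in parallel, by taking direct sums, and the resulting output is at least as
large as each of theirs.

\begin{lemma}
\label{lem:network}
(i) A chain of finite length, starting from a finite-dimensional vector, can be
replaced by a discrete chain with the same starting point and outputs at least
half as large.

(ii) For any infinite discrete chain $X=Z_0\to Z_1\to\cdots$, there is a real
network such that $a_m$ is at least the output of step $m$, for all $m\ge1$.
\end{lemma}

\begin{proof}
(i) In each $L^2(\Omega)$, choose conditional expectations $P_n$ on finite
partitions which converge strongly to the identity, and replace $W$ by $P_nW$.
The range of $P_n$ is isometric to some $\R^l$, by a map which commutes with the
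modulus, and the new vectors stay in finite-dimensional subspaces. The new chain
is thus discrete. Steps are $1$-Lipschitz for the mean-square norm. By induction
and dominated convergence, the new vectors converge in mean square to the
original ones when $n\to\infty$, and the outputs converge as well.

(ii) Suppose that $Z_m$ is the image of $X_m$ by an affine map whose linear part
$L$ is a contraction, which is true for $m=0$. Let $W$ be the operator of step
$m+1$, and $D=WL$. Then $W_{m+1}x=(Dx,(Id-D^*D)^{1/2}x)$ satisfies
$W_{m+1}^*W_{m+1}=Id$. The first block of $X_{m+1}$ is $|W(Z_m-E(Z_m))|$. This
bounds $a_{m+1}$ from below and continues the induction.
\end{proof}

A coordinate proportional to $1_B$ can cancel the centering, at a small cost if
it is large enough.

\begin{lemma}
\label{lem:bias}
Let $z$ be bounded and measurable, let $t>0$, and let $W$ be a contraction into
$L^2(\Omega)$. If $0\le\lambda\le\exp(-\|\bar z\|/t)$ then
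$1_B(t,z)\to\lambda\,1_B(4t/5,|Wz|)$.
\end{lemma}

\begin{proof}
Apply $(u,y)\mapsto(u,W(y+u\bar z/(9t)))$ to the centered vector. The result is
$(9t/10,Wz)$ on $B$, and $(-t/10,-W\bar z/9)$ outside $B$. Up to an additive
constant, its modulus is $1_B(4t/5,|Wz|-|W\bar z|/9)$. The map
$(u,y)\mapsto(u,y+5u|W\bar z|/(36t))$ sends this vector to $1_B(4t/5,|Wz|)$. The
two linear maps have norms at most $1+\|\bar z\|/(9t)$ and $1+5\|\bar z\|/(36t)$.
The product of these bounds is at most $\exp(\|\bar z\|/t)$, and we normalize.
\end{proof}

Define
\[
G=1_B(1,V),\qquad z_0(v)=(1,\cos v_1,\sin v_1,\dots,\cos v_N,\sin v_N)~.
\]
There exists $\beta\in(0,1)$, which depends only on $N$, such that
\begin{equation}
\label{eq:basic}
X\to\beta G,\qquad G\to\beta(G,G),\qquad G\to\beta(1_Bz_0,G)~.
\end{equation}
Indeed $E(X)=0$, and the coordinates $X(i)$ of $X$ satisfy
\[
2(1-1_B)=|X(1)|+|X(2)|-|X(1)+X(2)|,\qquad 1_BV_i=|X(i)|-1_{i\le2}\,(1-1_B)~,
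\]
which gives the first step. A function $f\in C^2[0,2\pi]$ differs from
$\frac12\int_0^{2\pi}|v-\tau|f''(\tau)\,d\tau$ by an affine function. Hence
$(1,V)$ and $z_0(V)$ are bounded linear images of the modulus of
$(1,V,(V_i-\tau)_{i\le N,\,\tau\in[0,2\pi]})$, which is itself linear in $(1,V)$.
Since $1_B(1,(1,V))$ is a linear image of $G$, the other two steps follow from
Lemma \ref{lem:bias}, after normalizing all these linear maps.

\paragraph{Stationary maps.}
A continuous map $z$ from $\T^N$ to a Hilbert space is \emph{stationary} if
$\lb z(v),z(w)\rb=K(v-w)$ for some kernel $K$. The Fourier coefficients
$\widehat K(\xi)$ are then even and nonnegative. The \emph{size} of $z$ is
$s=K(0)^{1/2}$. It has \emph{speed} $\omega$ if $\|z(v)-z(0)\|/\|v\|\to\omega$
when $v\to0$. It is \emph{separating} if $|K(v)|<K(0)$ for $v\neq0$. Direct sums
add kernels, squared sizes and squared speeds. The map $z_0$ is stationary,
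separating, and has speed $1$.

Let $g$ be a linear isometry from the Hilbert space of $z$ onto a space of
centered Gaussian variables in $L^2(\Omega)$, where $\Omega$ is an auxiliary
probability space. We define
\[
\Gamma z=|gz|-\sqrt{2/\pi}\,s~,
\]
which is the orthogonal projection of $|gz|$ on functions of zero mean on
$\Omega$. The moduli of two standard Gaussian variables of correlation $\rho$
have an expected product $\frac2\pi(\sqrt{1-\rho^2}+\rho\arcsin\rho)$. Hence
$\Gamma z$ is stationary, with kernel $\kappa s^2\,\Phi(K/s^2)$, where
\[
\kappa=1-\frac2\pi,\qquad\Phi(\rho)=\frac{2}{\pi\kappa}\int_0^\rho\arcsin u\,du~.
\]
The function $\Phi$ is a power series in $\rho^2$ with nonnegative coefficients,
with $\Phi(0)=0$ and $\Phi(1)=1$. Thus it increases on $[0,1]$, and
\begin{equation}
\label{eq:Phi}
0\le\Phi(\rho)\le\rho^2,\qquad1-\Phi(1-x)=\kappa^{-1}x\,(1+O(\sqrt x))~.
\end{equation}
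It follows that $\Gamma$ multiplies the size by $\sqrt\kappa<0.61$ and preserves
the speed.

\begin{lemma}
\label{lem:decor}
There exists $C_0$, which depends only on $N$, with the following property. Let
$z$ be stationary and separating, with size $s$ and speed at least $1$. For all
sufficiently large $j$, the kernel $K_j$ and the size $s_j=\kappa^{j/2}s$ of
$\Gamma^jz$ satisfy $\int|K_j|\le C_0\,s_j^{N+2}$.
\end{lemma}

\begin{proof}
We first show that the iterates of $\Phi$ satisfy
\begin{equation}
\label{eq:iter}
\Phi^j(1-x)\lesssim(1+\kappa^{-j}x)^{-N}\qquad(0<x\le1)~.
\end{equation}
Let $x_l=1-\Phi^l(1-x)$. By (\ref{eq:Phi}), there are absolute constants $C$ and
$x_*\in(0,1)$ such that $x_{l+1}\ge\kappa^{-1}x_l(1-C\sqrt{x_l})\ge2x_l$ whenever
$x_l\le x_*$. Let $i$ be the first index with $x_i>x_*$. The sum
$\sum_{l<i}\sqrt{x_l}$ is bounded by a geometric series, so
$\prod_{l<i}(1-C\sqrt{x_l})\gtrsim1$ and $\kappa^{-i}x\lesssim x_i\le1$. This
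proves (\ref{eq:iter}) for $j\le i$. For $j>i$,
\[
\Phi^j(1-x)\le(1-x_*)^{2^{j-i}}\lesssim\kappa^{N(j-i)}\lesssim(1+\kappa^{-j}x)^{-N}~.
\]

Now $K_j=s_j^2\,\Phi^j(\rho)$ with $\rho=K/s^2$. On an open neighborhood of $0$,
we have $0\le\rho(v)\le1-\|v\|^2/(4s^2)$. By (\ref{eq:iter}), the integral of
$\Phi^j(\rho)$ over this neighborhood is at most a constant times
\[
\int_{\R^N}\big(1+\|v\|^2/(4s_j^2)\big)^{-N}dv\lesssim s_j^N~.
\]
On its complement $|\rho|\le\rho_0$ for some $\rho_0<1$, so
$\Phi^j(\rho)\le\rho_0^{2^j}\le s_j^N$ when $j$ is large.
\end{proof}

The next lemma shows that a decorrelated map can release its energy slowly.

\begin{lemma}
\label{lem:hold}
Let $z$ be stationary, with speed $\omega\in(1,2)$, size $s\le1$, and
$\int|K|\le C_0s^{N+2}$. There is an infinite chain
$1_Bz\to1_Bz^{(1)}\to1_Bz^{(2)}\to\cdots$, where each $z^{(m)}$ is stationary with
speed $\omega$, whose output at step $m$ is at least $c_0s^{1+N/2}$ for
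$1\le m\le c_0s^{-N}$. The constant $c_0>0$ depends only on $N$.
\end{lemma}

\begin{proof}
We have $\|z(v)-z(0)\|^2=2\sum_\xi\widehat K(\xi)(1-\cos\lb\xi,v\rb)$. Fatou's
lemma along each axis gives
\begin{equation}
\label{eq:H1}
\sum_\xi\|\xi\|^2\widehat K(\xi)\le4N~.
\end{equation}
The real function $h_0$ with Fourier coefficients $\widehat K(\xi)^{1/2}$ is thus
in $H^1(\T^N)$. The map $v\mapsto h_0(\cdot-v)\in L^2(\T^N)$ has kernel $K$, so it
is the image of $z$ by a partial isometry, and we may identify it with $z$. Set
\[
\alpha_m=\int h_m\ge0,\qquad h_{m+1}=|h_m-\alpha_m|,\qquad z^{(m)}(v)=h_m(\cdot-v)~.
\]
The mean of $1_Bz^{(m)}$ is a constant function. Taking for $W$ the projection on
functions of zero mean thus gives a step $1_Bz^{(m)}\to1_Bz^{(m+1)}$, with output
$\alpha_{m+1}/10$. Each $h_m$ is in $H^1$, and $\nabla h_{m+1}=\pm\nabla h_m$ at
almost every point. Any $h\in H^1$ satisfies
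$\|h(\cdot-v)-h\|^2=\int\lb\nabla h,v\rb^2+o(\|v\|^2)$, so the speed is preserved.

Let $n=\lceil3\sqrt N/s\rceil\lesssim1/s$. By (\ref{eq:H1}),
$\sum_{\|\xi\|\le n}\widehat K(\xi)\ge s^2/2$. Let $\phi$ be the Fej\'er kernel
with coefficients $\prod_i(1-|\xi_i|/(2n))_+$, so that $0\le\phi\le(2n)^N$ and
$\int\phi=1$. Since $\widehat K\le C_0s^{N+2}$,
\[
\int h_0\,\phi\ge2^{-N}\sum_{\|\xi\|\le n}\widehat K(\xi)^{1/2}\ge c_1s^{1-N/2}
\quad\mbox{with}\quad c_1=2^{-N-1}C_0^{-1/2}~.
\]
From $\|h_{m+1}\|^2=\|h_m\|^2-\alpha_m^2$ we get $\sum_m\alpha_m^2\le s^2$, and
hence $h_m\ge h_0-\sum_{l<m}\alpha_l\ge h_0-s\sqrt m$. If
$1\le m\le c_1^2s^{-N}/4$, then $h_m\ge0$ and
\[
(2n)^N\alpha_m\ge\int h_m\,\phi\ge c_1s^{1-N/2}/2~.
\]
This gives $\alpha_m\gtrsim s^{1+N/2}$.
\end{proof}

\paragraph{Cycles.}
A \emph{state} is a vector $(1_Bz,\delta G)$, where $\delta>0$ and $z$ is
stationary with a speed in the open interval $(1,2)$.

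\begin{lemma}
\label{lem:cycle}
From any state and for every sufficiently large $k$, there is a chain of length
$2^{k+1}$ which ends at a state, and whose outputs at steps
$2^{k-1}\le m\le2^{k+1}$ are at least $c_2\,2^{-k(1/2+1/N)}$. The constant $c_2>0$
depends only on $N$. We call this chain a cycle of order $k$.
\end{lemma}

\begin{proof}
Let $z$ have size $s$ and speed $\omega$. We begin by making $z$ small compared
with a multiple of $1_B$. Since $\lb z(v),\bar z\rb=\|\bar z\|^2$ for all $v$, we
have $z-\bar z=\Pi z$, where $\Pi$ projects on the orthogonal complement of
$\bar z$. This map is stationary, with speed $\omega$ and size at most $s$. As
$\Pi E(1_Bz)=0$, the operator $W=g\Pi$ gives a step
$1_Bz\to1_B\Gamma(z-\bar z)$.

Send $\delta G$ to $(\delta/2)(1_B,G)$, which is a contraction, and iterate $n$
times in parallel
\[
1_Bz\to1_B\Gamma(z-\bar z),\qquad1_B\to(4/5)1_B,\qquad G\to\beta G~.
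\]
The stationary map keeps its speed and ends with a size at most $\kappa^{n/2}s$,
while the coefficient of $1_B$ is $t=(4/5)^n\delta/2$. Their ratio tends to $0$
with $n$. In the last step we use $G\to\beta(1_Bz_0,G)$, to append an arbitrarily
small positive multiple of $z_0$ to the stationary map. We thus reach
$(1_B(t,z'),\delta'G)$, where $z'$ is separating, and where its size $s'$ and its
speed $\omega'$ make $s'/t$ and $\omega'-\omega$ as small as we wish. We fix these
choices, independently of $k$, so that $\lambda=\exp(-5s'/t)$ satisfies
$\lambda\omega'\in(1,2)$. From now on, the last component follows $G\to\beta G$.

We next apply Lemma \ref{lem:bias} $j$ times with $W=g$, projecting each time on
functions of zero mean on $\Omega$. The mean of $\Gamma^iz'$ has norm at most
$\kappa^{i/2}s'$, and $\sum_{i\ge0}(5\sqrt\kappa/4)^i<5$. We therefore have a
chain of length $j$ from $1_B(t,z')$ to $\lambda1_B((4/5)^jt,\Gamma^jz')$.
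Dropping the first coordinate leaves $1_B\Gamma^j(\lambda z')$. This map has
speed $\lambda\omega'$ and size $s_j=\kappa^{j/2}\lambda s'$.

Let $j$ be the smallest integer with $c_0s_j^{-N}\ge2^{k+1}$. When $k$ is large,
so is $j$, hence $s_j\le1$ and Lemma \ref{lem:decor} applies to $\lambda z'$. The
minimality of $j$ gives $s_j\ge\sqrt\kappa\,(c_02^{-k-1})^{1/N}$. Moreover
$j=O(k)$, so $n+j<2^{k-1}$ for large $k$. We complete the chain up to step
$2^{k+1}$ with Lemma \ref{lem:hold}, which gives the required outputs and ends at
a state.
\end{proof}

\paragraph{Assembling the network.}
We start with $X\to\beta G$, and then repeatedly apply $G\to\beta(G,G)$ to one
copy of $G$. After each step $j\ge2$, this leaves a spare vector $\beta^jG$. A
contraction splits it into finitely many vectors $w_iG$, provided that
$\sum_iw_i^2\le\beta^{2j}$. By (\ref{eq:basic}), one more step sends $w_iG$ to
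$(2\beta w_i/3)Z_*$, where $Z_*=\frac32(1_Bz_0,G)$ is a fixed state. From there we
may run finitely many cycles, multiplied by $2\beta w_i/3$, and then discard the
result.

Each such branch has finite length and starts from $w_iG$, so Lemma
\ref{lem:network}(i) makes it discrete. Only finitely many branches have started
at any given depth, so Lemma \ref{lem:network}(ii) yields a network. If a branch
of weight $w$ contains a cycle of order $k$, preceded by at most $2^{k-1}$ steps
counted from $X$, then Lemma \ref{lem:cycle} gives
\begin{equation}
\label{eq:branch}
a_m\gtrsim w\,2^{-k(1/2+1/N)}\qquad(2^k\le m<2^{k+1})~.
\end{equation}

To prove Theorem \ref{th:slow}, choose $k_0\ge3$ such that $Z_*$ admits a cycle of
every order $k\ge k_0$. Choose integers $k_0=n_2<n_3<\cdots$ with
$\sum_{k\ge n_j}\gamma_k^2\le\beta^{2(j-2)}$. For each $n_j\le k<n_{j+1}$, we draw
from the spare vector $\beta^jG$ a branch of weight $\beta^2\gamma_k$, with a
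single cycle of order $k$. This cycle is preceded by $j+1\le k+1\le2^{k-1}$ steps,
so (\ref{eq:branch}) proves (\ref{eq:slow}).

To prove the divergence in Theorem \ref{th:moments}, let $N\ge3$. For each
$j\ge2$ we use a single branch of weight $\beta^j$, made of
$L_j\ge j\beta^{-jq_N}$ successive cycles. Their orders are chosen one after the
other, increasing and large enough for (\ref{eq:branch}) to apply. Since
$1/q_N=1/2-1/N$, each of these orders $k$ satisfies
$S_m\gtrsim\beta^j2^{k/q_N}$ for $m\ge2^{k+1}$. Summing over the $L_j$ disjoint
blocks $2^{k+1}\le m<2^{k+2}$ gives
\[
\sum_mm^{-2}S_m^{q_N}\gtrsim L_j\,\beta^{jq_N}\ge j~.
\]
This holds for every $j$, so the series diverges. As $\sum_mm^{-2}<\infty$,
H\"older's inequality shows that $\sum_mm^{-2}S_m^q$ diverges for all $q\ge q_N$.
The second inequality of (\ref{eq:three}) then proves that
$\sum_mm^{q-2}(a_m^*)^q$ diverges too.

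\end{document}
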